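# Connectivity by Contraction

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Dynamic-Programming Theorem for the General Steiner Problem

### Abstract

In this note, we give a short, self-contained proof of a theorem of Cieslik, Dress, Huber, and Moulton: for any finite hypergraph with at least two edges and any binary hierarchy on its edge set, their four local rules form a dynamic-programming scheme for the general Steiner problem. The original proof depends on a counting formula obtained in a separate paper by Möbius inversion. We observe instead that, once the exceptional state of the scheme is regarded as an isolated point, every rule is a contraction of an intersection graph. Both directions of the theorem then follow from the fact that contraction preserves the number of components.

**Keywords:** Divide & Conquer, dynamic-programming schemes, Steiner's problem, hypergraphs, intersection graphs, contraction, treewidth.

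## 1 Introduction

Connectedness is a global property, whereas a Divide & Conquer procedure sees only a small part of its input at a time. For Steiner's problem, the classical remedy is to record how a partial solution partitions the vertices that it shares with the rest of the graph (see e.g. [3, 8, 9, 11]). Cieslik, Dress, Huber, and Moulton gave a rather general form of this method, valid for hypergraphs and requiring no distinguished terminal. Its correctness is the main result, Theorem 6.1, of their manuscript [4] (see also [5, 6]; our numbering and comparisons refer to [4]).

The proof in [4] imports two results from [7]: a recursion for the partitions induced on the boundaries, and a formula for the number of components, established by Möbius inversion. In each direction, it then locates the member of the hierarchy at which the solution becomes complete, and analyzes the states below, above, and beside that member. A second proof [4, Remark 6.2] also rests on [7]. The usual arguments for graphs (cf. [3, Section 3.3], [8, Section 7.3.3]) describe the partial solutions that each state represents, and check this description at each type of node of a decomposition.

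In this note, we avoid describing what a single state represents. We take the union of all states present at a given moment and count its components. This has two advantages:

- The four rules all act in the same way, as contractions. No counting formula, induced boundary partitions, or distinguished member of the hierarchy are needed.
- One invariant shows both that every accepted family is connected and that the computation on a connected family never gets stuck.

The general ideas involved are old. Replacing part of a network by a smaller equivalent one is a standard method in reliability theory [2, 12], and contraction underlies many connectivity algorithms (see e.g. [1]). The closest argument known to us is that of Goharshady and Mohammadi [10, Lemmas 3 and 5]. They add a target vertex to every bag of a tree decomposition, shrink the graph leaf by leaf, and show by rerouting paths that source-to-target connectivity is preserved. What we add is the reading of the exceptional state of [4] as an ordinary set system, and the observation that the whole scheme then becomes a sequence of contractions of one intersection graph.

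In Sections 2 and 3, we recall the problem and the scheme. In Section 4, we state and prove the theorem, and then note that the counting formula follows in the same way.

## 2 The General Steiner Problem

Given a set $X$, let $\mathcal P(X)$ be the set of its subsets and $\mathcal P^*(X)$ the set of its non-empty subsets.

A *set system* $\sigma$ is a finite collection of non-empty sets. Its *intersection graph* has a node for each member of $\sigma$, two nodes being adjacent when the corresponding sets meet. For each component of this graph, the union of the sets in it is called a *component* of $\sigma$. The components of $\sigma$ are pairwise disjoint. They are the minimal non-empty subsets of $\bigcup\sigma$ that contain or miss each member of $\sigma$, which is the definition used in [4]. We write $\pi_0(\sigma)$ for the set of components, and put

$$c(\sigma):=\#\pi_0(\sigma),\qquad \sigma|_U:=\{A\cap U \mid A\in\sigma,\ A\cap U\neq\emptyset\}.$$

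Thus $c(\sigma)=0$ means $\sigma=\emptyset$. The system $\sigma$ is *relatively connected* if $c(\sigma)\le 1$, i.e. if it cannot be split into two non-empty subsystems with disjoint unions. Listing a member more than once does not change the components. So, in the intersection graph of a union of systems, we may and will keep a separate node for each occurrence of a set.

Now, let $H=(V,E)$ be a finite hypergraph, with $E\subseteq\mathcal P^*(V)$, and put $P_e:=\mathcal P(\mathcal P^*(e))$ for $e\in E$. For a family $\pi=(\pi_e)_{e\in E}\in\prod_{e\in E}P_e$ and a subset $F\subseteq E$, put $\pi(F):=\bigcup_{e\in F}\pi_e$. Given scores $s_e:P_e\to\mathbb R\cup\{\infty\}$, the *general Steiner problem* asks for the minimum of $\sum_{e\in E}s_e(\pi_e)$ on

$$R(E):=\Big\{\pi\in\prod_{e\in E}P_e \;\Big|\; \pi(E)\text{ is relatively connected}\Big\}.$$

See [4, Section 5] for the encoding of Steiner's problem for graphs in this form.

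## 3 The Dynamic-Programming Scheme

Assume that $\#E\ge2$, and let $\mathcal F$ be a *binary hierarchy* on $E$. That is,

- $\mathcal F\subseteq\mathcal P^*(E)$ contains $E$ and all one-element subsets of $E$,
- any two members of $\mathcal F$ are nested or disjoint, and
- every $F\in\mathcal F^*:=\{F\in\mathcal F\mid \#F>1\}$ is the disjoint union of two members $F_1,F_2$ of $\mathcal F$, its *children*.

The *boundary* of $F$ is $\partial F:=\bigcup F\cap\bigcup(E-F)$. Each $F\in\mathcal F$ has a set $P_F$ of *states*. For $e\in E$, put $P_{\{e\}}:=P_e$. For $F\in\mathcal F^*$, the set $P_F$ consists of all systems of pairwise disjoint non-empty subsets of $\partial F$, including the empty system, and one exceptional state $\bullet_F$. As $\partial E=\emptyset$, we have

$$P_E=\{\emptyset,\bullet_E\}.\tag{1}$$

For $F\in\mathcal F^*$, the relation $R_F\subseteq P_F\times P_{F_1}\times P_{F_2}$ consists of the triples $(\pi_F,\pi_{F_1},\pi_{F_2})$ that satisfy one of the following mutually exclusive rules, where $\sigma:=\pi_{F_1}\cup\pi_{F_2}$:

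- **(R1)** $\pi_F=\bullet_F$, the state $\pi_{F_1}$ is exceptional, and $\pi_{F_2}=\emptyset$;
- **(R2)** $\pi_F=\bullet_F$, the state $\pi_{F_2}$ is exceptional, and $\pi_{F_1}=\emptyset$;
- **(R3)** $\pi_F=\bullet_F$, neither $\pi_{F_1}$ nor $\pi_{F_2}$ is exceptional, $c(\sigma)=1$, and $\partial F\cap\bigcup\sigma=\emptyset$;
- **(R4)** none of the three states is exceptional, $\pi_F=\pi_0(\sigma)|_{\partial F}$, and $\#\pi_F=c(\sigma)$.

An *extension* of $\pi=(\pi_e)_{e\in E}$ is a family $(\pi_F)_{F\in\mathcal F}$ of states with $\pi_{\{e\}}=\pi_e$ for all $e\in E$ and $(\pi_F,\pi_{F_1},\pi_{F_2})\in R_F$ for all $F\in\mathcal F^*$. The triple

$$T(\mathcal F):=\big(\mathcal F,(P_F)_{F\in\mathcal F},(R_F)_{F\in\mathcal F^*}\big)$$

is a *dynamic-programming scheme* for $R(E)$ if the families that have an extension are exactly those in $R(E)$.

**Remark 3.1** The assumption $\#E\ge2$ is implicit in [4], where (1) is used as well. It cannot be dropped: with a single edge, there is no state $\bullet_E$ and no rule to check. The hypergraph $H$ is also assumed to be connected in [4], which we will not need.

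## 4 The Contraction Approach for the General Steiner Problem

We can now state the theorem of Cieslik, Dress, Huber, and Moulton. We include the uniqueness of extensions, which is implicit in [4, Remark 6.2].

**Theorem 4.1** *Let $H=(V,E)$ be a finite hypergraph with $\#E\ge2$, and let $\mathcal F$ be a binary hierarchy on $E$. Then $T(\mathcal F)$ is a dynamic-programming scheme for $R(E)$. In fact, every $\pi\in\prod_{e\in E}P_e$ has at most one extension, and*

- *$\pi$ has an extension with $\pi_E=\emptyset$ if and only if $\pi(E)$ is empty;*
- *$\pi$ has an extension with $\pi_E=\bullet_E$ if and only if $\pi(E)$ is non-empty and relatively connected.*

**Proof:** Choose distinct new points $v_F\notin V$ for $F\in\mathcal F^*$, and identify

$$\bullet_F=\{\{v_F\}\}.$$

Now every state is a set system, so $\sigma=\pi_{F_1}\cup\pi_{F_2}$ is always defined. The four rules say exactly that

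- **(a)** every component of $\sigma$ meets $\partial F$, and $\pi_F=\{C\cap\partial F\mid C\in\pi_0(\sigma)\}$; or
- **(b)** $\sigma$ has just one component, which misses $\partial F$, and $\pi_F=\{\{v_F\}\}$.

Indeed, if neither child has an exceptional state, then (a) is (R4) and (b) is (R3). If $\pi_{F_1}$ is exceptional, then $\{v_{F_1}\}$ is a component of $\sigma$ that misses $\partial F$, and it is the only component exactly when $\pi_{F_2}=\emptyset$. So (a) fails and (b) is (R1). Symmetrically, we get (R2). In particular, $\sigma$ leaves at most one choice for $\pi_F$, so extensions are unique.

Start with the states $\pi_e$ $(e\in E)$, and go through the sets $F\in\mathcal F^*$ in order of increasing size. A *step* at $F$ replaces the two states $\pi_{F_1},\pi_{F_2}$ by a state $\pi_F$ satisfying (a) or (b). An extension of $\pi$ is the same thing as a way of carrying out all steps. At every moment, the indices of the current states partition $E$. The union of the current states is $\pi(E)$ at the start and, if all steps can be made, $\pi_E$ at the end.

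The step at $F$ changes this union from $\sigma\cup\tau$ to $\pi_F\cup\tau$, where $\tau$ is the union of the current states $\pi_G$ with $G\cap F=\emptyset$. Since any point occurring in a state $\pi_G$ either lies in $\bigcup G$ or equals $v_G$, we have

$$\bigcup\sigma\cap\bigcup\tau\subseteq\partial F\qquad\text{and}\qquad v_F\notin\bigcup\tau.\tag{2}$$

**(i)** *A step preserves the number of components: $c(\sigma\cup\tau)=c(\pi_F\cup\tau)$.*

First replace $\sigma$ by $\pi_0(\sigma)$. In the intersection graph of $\sigma\cup\tau$, this contracts connected subgraphs to single nodes, and so preserves the number of components. To reach $\pi_F$, now replace each $C\in\pi_0(\sigma)$ by $C\cap\partial F$ in case (a), or by $\{v_F\}$ in case (b). The new sets are non-empty and pairwise disjoint, as the old ones were. By (2), each meets the same members of $\tau$ as the set it replaces. So this second replacement does not change the graph at all.

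**(ii)** *If $c(\sigma\cup\tau)\le1$, the step at $F$ can be made.*

If every component of $\sigma$ meets $\partial F$, use (a). Otherwise, some component $C$ of $\sigma$ misses $\partial F$. By (2), it meets no member of $\tau$, so it is a component of $\sigma\cup\tau$, and hence the only one. Thus $C$ contains every member of $\sigma$, and we can use (b).

By (i) and (1), any extension of $\pi$ satisfies

$$c(\pi(E))=c(\pi_E)=\begin{cases}0&\text{if }\pi_E=\emptyset,\\ 1&\text{if }\pi_E=\bullet_E.\end{cases}\tag{3}$$

Conversely, if $c(\pi(E))\le1$, then (i) and (ii) show that all steps can be made, one after the other. So $\pi$ has an extension, and (3) determines its state $\pi_E$. This proves all assertions. $\blacksquare$

**Remark 4.2** The counting formula that [4] takes from [7] was not needed above, but the argument for (i) proves it too. Fix $U\subseteq V$, put $\psi_{\{e\}}:=\pi_e$, and define recursively, for $F\in\mathcal F^*$,

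$$\psi_F:=\pi_0(\psi_{F_1}\cup\psi_{F_2})|_{U\cup\partial F},\qquad d_F:=c(\psi_{F_1}\cup\psi_{F_2})-\#\psi_F.$$

Given $F_0\in\mathcal F^*$, start with the systems $\pi_e$ $(e\in F_0)$, and successively replace $\psi_{F_1},\psi_{F_2}$ by $\psi_F$ for the sets $F\subseteq F_0$ in $\mathcal F^*$. The inclusion in (2) still holds, because $\bigcup\psi_G\subseteq\bigcup G$ for all $G\in\mathcal F$. After the contraction in (i), the $d_F$ components that miss $U\cup\partial F$ are therefore isolated nodes. Restriction to $U\cup\partial F$ deletes these nodes and leaves the rest of the graph unchanged. Hence the number of components drops by $d_F$, and summing gives

$$c(\pi(F_0))=\#\psi_{F_0}+\sum_{F\in\mathcal F^*,\ F\subseteq F_0}d_F.$$

For $U=\emptyset$, this is the formula used in the proof of [4, Theorem 6.1]. For $F_0=E$, it is the counting identity in [4, Remark 6.2].

**Remark 4.3** To obtain an algorithm, take maps $z_{\{e\}}$ from $P_e$ into a commutative semiring, and put

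$$z_F(p):=\sum_{(p,p_1,p_2)\in R_F}z_{F_1}(p_1)\,z_{F_2}(p_2)\qquad(F\in\mathcal F^*,\ p\in P_F).$$

Expanding $z_E(\emptyset)+z_E(\bullet_E)$ by distributivity gives one product for each extension of each family. By Theorem 4.1,

$$z_E(\emptyset)+z_E(\bullet_E)=\sum_{\pi\in R(E)}\ \prod_{e\in E}z_{\{e\}}(\pi_e).$$

Over $(\mathbb R\cup\{\infty\},\min,+)$ and with $z_{\{e\}}=s_e$, this is the algorithm of [4] for the general Steiner problem.
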